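\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Cost of Exact Line Search for Restricted Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On smooth strongly convex functions, the Cauchy algorithm has the same worst-case rate as the best fixed step. We show that on restricted strongly convex functions it needs twice as many iterations. If $\kappa$ is the inverse condition number, its worst-case asymptotic rate is $1-2\kappa+O(\kappa^2)$, while a fixed step, or a line search over a bounded interval, achieves $1-4\kappa+O(\kappa^2)$. For functions with a unique minimizer, the dimension needed to come within $\epsilon$ of this factor two is of order $\log(1/\epsilon)$.
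\end{abstract}

\section{Introduction}
The Cauchy algorithm moves from each iterate to the best point on the gradient line. In a single iteration no other step length can do better, and it is natural to expect that in the long run it does about as well as a tuned fixed step. We test this expectation on the restricted strongly convex (RSC) functions of Zhang and Yin \cite{ZY}. For $0<\nu<L$, let $\cR_{\nu,L}(\RR^n)$ consist of the differentiable convex functions that attain their minimum $f_*$ and satisfy
\begin{align}
&\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad\forall x,y\in\RR^n;\label{Lip}\\
&\ip{\nabla f(x)}{x-x'}\ge\nu\|x-x'\|^2,\quad\forall x\in\RR^n,\label{RSC}
\end{align}
where $x'$ is the minimizer nearest to $x$. Throughout, we write
$$\kappa=\frac{\nu}{L},\qquad r=\frac{L-\nu}{L+\nu}.$$
A \emph{run} is any sequence produced by Algorithm \ref{alg}, with ties broken arbitrarily.

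\begin{algorithm}[htb]
\caption{The Cauchy algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f\in\cR_{\nu,L}(\RR^n)$ and $x_0\in\RR^n$.
\FOR{$i=0,1,\dots$}
\STATE choose $\gamma_i\in\arg\min_{\gamma\in\RR}f(x_i-\gamma\nabla f(x_i))$;
\STATE $x_{i+1}=x_i-\gamma_i\nabla f(x_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The strongly convex case was settled by de Klerk, Glineur and Taylor.

\begin{theorem}[\cite{KGT}]\label{known}
If $f$ is $\nu$-strongly convex and satisfies \eqref{Lip}, then every run satisfies
$$f(x_{i+1})-f_*\le r^2\,(f(x_i)-f_*),\quad i=0,1,\dots.$$
\end{theorem}

The factor $r^2$ is attained by a quadratic, and it is also the worst-case rate of the best fixed step $2/(L+\nu)$. Zhang \cite{Z} obtained an extension to the RSC functions $f(x)=h(Ax)$, with $h$ smooth and strongly convex and $A$ of full row rank, and asked whether the factor $r^2$ is valid for semidefinite quadratics. It is valid for all of his functions. Indeed, a run stays in $x_0+\operatorname{range}(A^T)$, where $f$ is strongly convex with modulus $\lambda_{\min}(AA^T)$ times that of $h$, and Theorem \ref{known} applies on that affine space.

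This leads to the following question. \emph{Does the rate $r^2$ hold on the whole RSC class, at least asymptotically, when an arbitrary constant factor is allowed?} The answer is no. The exponent $2$ has to be replaced by $1$.

\begin{theorem}\label{upper}
For $f\in\cR_{\nu,L}(\RR^n)$, every run satisfies
$$f(x_i)-f_*\le(1+\kappa)\,r^{i}\,(f(x_0)-f_*),\quad i=0,1,\dots.$$
\end{theorem}

Our main result says that no larger exponent is possible. For each choice of parameters, a single function stays slow forever, and its dimension need not grow as $\kappa\to0$.

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$, $\kappa\le\epsilon/C$ and $n\ge C\log(2/\epsilon)$. Then there are $f\in\cR_{\nu,L}(\RR^n)$ with a unique minimizer $x_*$, and $x_0\ne x_*$, such that every line search along the run from $x_0$ has a unique solution and
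$$f(x_i)-f_*\ge\tfrac12\,r^{(1+\epsilon)i}\,(f(x_0)-f_*),\quad i=0,1,\dots.$$
\end{theorem}

The order of the dimension cannot be reduced.

\begin{theorem}\label{dimension}
There is an absolute constant $c>0$ with the following property. Let $\kappa\le\epsilon\le1$, and let $f\in\cR_{\nu,L}(\RR^n)$ have a unique minimizer. If some run satisfies $\limsup_i(f(x_i)-f_*)^{1/i}\ge r^{1+\epsilon}$, then $n\ge c\log(1/\epsilon)$.
\end{theorem}

One might suspect that the RSC class is simply harder for every gradient method. In fact the loss comes from the line search. In Theorem \ref{lower} it selects steps of size about $1/\nu$, and once such steps are excluded the exponent $2$ returns as $\kappa\to0$.

\begin{theorem}\label{short}
Let $f\in\cR_{\nu,L}(\RR^n)$ with $\kappa\le\frac12$, and let $x_{i+1}=x_i-\gamma_i\nabla f(x_i)$. Then
$$f(x_i)-f_*\le\frac2\kappa\,\rho^{\,i}\,(f(x_0)-f_*),\quad i=0,1,\dots,$$
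in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma_i=2/(L+2\nu)$, and $\rho=(1+2\kappa)/(1+6\kappa)$;
\item[(b)] $\gamma_i$ minimizes $f(x_i-\gamma\nabla f(x_i))$ over $0\le\gamma\le\Gamma/L$, where $\Gamma\ge2$, and
$$\rho=\exp\Big(-\frac{4\kappa}{1+2(1+\Gamma^2)\kappa}\Big).$$
\end{enumerate}
\end{theorem}

Linear convergence itself is well known on this class. Zhang and Yin \cite[Theorem 6]{ZY} proved the rate $1-\kappa$ for the step $1/L$, and Sch\"opfer \cite{S} proved linear convergence for a family of descent methods that includes Algorithm \ref{alg}. Functions in $\cR_{\nu,L}$ satisfy the Polyak--\L ojasiewicz inequality with constant $\nu/(2-\kappa)$. Hence the recent one-step bound of Cortild and Ketels \cite[Theorem 3.1]{CK}, which does not need convexity, gives $1-\frac98\kappa+O(\kappa^2)$ for a tuned fixed step, and therefore for Algorithm \ref{alg}. The best earlier lower bound we know for Algorithm \ref{alg} on $\cR_{\nu,L}$ is the quadratic one, $r^2=1-4\kappa+O(\kappa^2)$; the lower bounds of \cite{GIGM} under \eqref{RSC} concern a larger class without convexity. Our results determine the first-order term for both step rules, and the two answers differ.

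\begin{corollary}\label{cor}
For a given step rule, let $\rho_\infty(\kappa)$ be the supremum of $\limsup_i(f(x_i)-f_*)^{1/i}$ over all $n$, all $f\in\cR_{\nu,L}(\RR^n)$, and all sequences generated by the rule. As $\kappa\to0$,
$$\rho_\infty(\kappa)=\begin{cases}1-2\kappa+O(\kappa^2)&\text{for the Cauchy algorithm},\\ 1-4\kappa+O(\kappa^2)&\text{for rule (a), and for rule (b) with any fixed $\Gamma\ge2$}.\end{cases}$$
\end{corollary}

Thus, in the worst case and at high accuracy, the Cauchy algorithm spends about $L/(2\nu)$ iterations to reduce the error by a factor $e$, where the other two rules spend about $L/(4\nu)$. Rule (b) does so without knowing $\nu$. We do not determine the coefficient of $\kappa^2$, and we make no claim about typical starting points. Rule (b) keeps the rate $1-4\kappa+o(\kappa)$ as long as $\Gamma=o(\kappa^{-1/2})$, and it would be interesting to know whether this threshold is sharp.

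\section{Proof}
Dividing $f-f_*$ by $L$, we assume that $L=1$, $\nu=\kappa$ and $f_*=0$. We use the standard inequality \cite[Theorem 2.1.5]{N}
\begin{equation}\label{int}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2,
\end{equation}
and its symmetrized form
\begin{equation}\label{coco}
\ip{\nabla f(y)-\nabla f(x)}{y-x}\ge\|\nabla f(y)-\nabla f(x)\|^2.
\end{equation}
Write $f_i=f(x_i)$, $g_i=\nabla f(x_i)$, $G_i=\|g_i\|^2$, $d_i=\|x_i-x_i'\|$ and $P_i=\ip{g_i}{x_i-x_i'}$. Then
\begin{equation}\label{basic}
P_i\ge\max\{\kappa d_i^2,f_i\},\qquad f_i\ge\tfrac\kappa2d_i^2,\qquad\kappa f_i\le G_i\le2f_i.
\end{equation}
The middle inequality follows by integrating \eqref{RSC} along $[x_i',x_i]$. The last two follow from $\kappa P_i^2\le\kappa G_id_i^2\le G_iP_i$ and from \eqref{int}.

\begin{proof}[Proof of Theorem \ref{upper}]
As in \cite{KGT}, we add up weighted interpolation inequalities. Exact line search gives
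\begin{equation}\label{orth}
\ip{g_{i+1}}{g_i}=0,\qquad\ip{g_{i+1}}{x_{i+1}-x_i}=0.
\end{equation}
Put $v=x_i-x_i'$. By \eqref{int}, \eqref{orth} and \eqref{RSC}, the following four quantities are nonnegative:
\begin{align*}
S_1&=f_i-f_{i+1}-\tfrac12(G_i+G_{i+1}),&S_2&=\ip{g_i}{v}-f_i-\tfrac12G_i,\\
S_3&=\ip{g_{i+1}}{v}-f_{i+1}-\tfrac12G_{i+1},&S_4&=\ip{g_i}{v}-\kappa\|v\|^2.
\end{align*}
Let $W_i=(1+2\kappa)f_i+\frac\kappa2G_i$. Expanding the square and using \eqref{orth}, one checks that
\begin{equation}\label{identity}
\begin{split}
(1-\kappa)W_i-(1+\kappa)W_{i+1}={}&(1+\kappa)S_1+2\kappa^2S_2+2\kappa(1+\kappa)S_3+2\kappa S_4\\
&+\tfrac12\|2\kappa v-(1+\kappa)(g_i+g_{i+1})\|^2.
\end{split}
\end{equation}
Hence $W_{i+1}\le rW_i$. By \eqref{basic},
\begin{equation}\label{Wf}
(1+2\kappa)f_i\le W_i\le(1+3\kappa)f_i,
\end{equation}
and the theorem follows because $(1+3\kappa)/(1+2\kappa)\le1+\kappa$.
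\end{proof}

We first describe the idea behind Theorem \ref{lower}. By \eqref{identity}, a slow run converging to the origin must have $x_i$ nearly parallel to $g_i+g_{i+1}$. This happens when the iterates visit the corners of a slowly shrinking square. If the square stays in one plane, however, $x_{i+4}$ lies on the same ray as $x_i$, and the function values we want are incompatible with convexity. We therefore tilt the square, by an angle of order $\sqrt{\kappa k}$ in $k$ iterations, and keep it away from its earlier positions for a long time. The next lemma does this in few dimensions. It uses Assouad's theorem \cite{A}: if $(X,\mathrm{dist})$ is a doubling metric space, then $(X,\mathrm{dist}^{1/2})$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space.

\begin{lemma}\label{curve}
There is an absolute constant $C_0$ such that, for $0<\eta\le1/C_0$ and $T\ge1$, one can find $0<\sigma\le C_0\eta$, $d\le C_0T$ and unit vectors $u_m\in\RR^d$, $m\in\ZZ$, for which the numbers $D_{m,l}=1-\ip{u_m}{u_l}$ lie in $[0,1]$ and satisfy
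\begin{align}
&D_{m,m+1}\le\tfrac32\sigma;\label{near}\\
&D_{m,l}\ge\max\big\{\sigma,\ \min\{1,50\eta|m-l|\}\big\}\quad\text{if }0<\eta|m-l|\le T.\label{far}
\end{align}
\end{lemma}

\begin{proof}
Apply Assouad's theorem to the circle $\RR/2\ZZ$. Scale the image into the ball of radius $\frac12$ about the origin, and lift it to the unit sphere by $y\mapsto(y,\sqrt{1-\|y\|^2})$, which is bi-Lipschitz on that ball. We obtain unit vectors $\alpha(s)\in\RR^{d_0}$, $s\in\RR$, with nonnegative inner products and
$$a|s-s'|\le1-\ip{\alpha(s)}{\alpha(s')}\le A|s-s'|\quad\text{if }|s-s'|\le1.$$
Here $d_0$ and $0<a\le1\le A$ are absolute constants.

Next let $N=\lceil150T/a\rceil+3$, and index the standard basis $e_k$ of $\RR^N$ modulo $N$. For $3s=k+t$ with $k\in\ZZ$ and $0\le t<1$, put $\zeta(s)=\cos(\pi t/2)e_k+\sin(\pi t/2)e_{k+1}$. These unit vectors have nonnegative entries and $\zeta$ is $(3\pi/2)$-Lipschitz. So $1-\ip{\zeta(s)}{\zeta(s')}\le12|s-s'|$ if $|s-s'|\le1$. If $1\le|s-s'|\le50T/a$, the corresponding values of $k$ differ by at least $3$ and at most $N-3$, so $\zeta(s)\perp\zeta(s')$.

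Finally, put $B=A+12$, $\omega=50\eta/a$, $\sigma=2B\omega$ and $M=\lceil2B/a\rceil$. For $C_0$ large we have $\sigma\le C_0\eta\le1$. Let $\beta_m=(\sqrt{1-\sigma},\sqrt\sigma\,e_{m\bmod M})\in\RR\times\RR^{M}$, and define
$$u_m=\alpha(m\omega)\otimes\zeta(m\omega)\otimes\beta_m.$$
The dimension is $d_0N(M+1)\le C_0T$. Each $\ip{u_m}{u_l}$ is a product of three numbers in $[0,1]$, so $D_{m,l}$ lies between the maximum and the sum of their distances from $1$. The sum gives $D_{m,m+1}\le B\omega+\sigma=\frac32\sigma$.

Suppose that $0<\eta|m-l|\le T$. If $\omega|m-l|\ge1$, the factor $\zeta$ gives $D_{m,l}=1$. Otherwise the factor $\alpha$ gives $D_{m,l}\ge a\omega|m-l|=50\eta|m-l|$. This is at least $\sigma$ when $|m-l|\ge M$, and for $|m-l|<M$ the factor $\beta$ gives $D_{m,l}\ge\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
There are four steps.

\textbf{Step 1: the intended run.} Put
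$$\delta=\frac\epsilon8,\qquad\theta=1-\delta,\qquad\kappa'=\frac{\kappa}{1-\kappa},\qquad\tau=\frac{\kappa'}{\theta},\qquad q=e^{-\eta}=\sqrt{1-\frac{2\kappa'}{\theta^2}}.$$
Then $2\tau=\theta(1-q^2)\le2\eta$. Moreover $\eta=\kappa\theta^{-2}(1+O(\kappa))$ and $\theta^{-2}\le1+\epsilon/3$. For $C$ large we thus have $\eta\le(1+\epsilon)\kappa$. Since $r\le e^{-2\kappa}$, it follows that
\begin{equation}\label{qr}
q^2\ge r^{1+\epsilon}.
\end{equation}
Apply Lemma \ref{curve} with this $\eta$ and $T=3\log(2/\delta)$. For $C$ large the lemma is applicable, $2d\le n$, and
$$\Delta:=\tfrac32\sigma+6\eta\le\delta.$$
In $\RR^d\times\RR^d\subset\RR^n$, define
$$b_{2m}=(-1)^mq^{2m}(u_m,0),\qquad b_{2m+1}=(-1)^mq^{2m+1}(0,u_m),$$
and for $i\ge0$ set
$$x_i=b_i+b_{i+1},\qquad g_i=\tau(b_i-b_{i+2}),\qquad z_i=x_i-g_i,\qquad t_i=2\kappa'q^{2i}=2\theta\tau q^{2i}.$$
We will see in Step 4 that $g_i$ is indeed the gradient at $x_i$. Vectors $b_i$ with indices of opposite parity are orthogonal, and $z_i=(1-\tau)b_i+\tau b_{i+2}+b_{i+1}$. Therefore
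\begin{equation}\label{data}
x_{i+1}=x_i-\tau^{-1}g_i,\qquad\ip{g_i}{g_{i+1}}=0,\qquad t_i\ge\kappa'\|z_i\|^2.
\end{equation}

\textbf{Step 2: compatibility with convexity.} We claim that
\begin{equation}\label{exposed}
t_i-\ip{g_i}{z_i}<0,\qquad t_i-\ip{g_i}{z_i}<t_j-\ip{g_i}{z_j}\quad\text{for all }j\ne i.
\end{equation}
Fix $i$, let $m=\lfloor i/2\rfloor$, and put
$$c_s=\ip{u_m+q^2u_{m+1}}{u_{m+s}}\in[0,2],\qquad Z_k=\frac{\ip{g_i}{z_{i+k}}}{\tau q^{2i}}.$$
Then $\ip{g_i}{b_{i+2s}}=\tau q^{2i}(-q^2)^sc_s$, and \eqref{exposed} is equivalent to $Z_0>2\theta$ together with
\begin{equation}\label{goal}
Z_k<Z_0+2\theta(q^{2k}-1)\quad\text{for }k\ne0,\ k\ge-i.
\end{equation}
By \eqref{near},
\begin{equation}\label{Z0}
Z_0=c_0-\tau\|u_m+q^2u_{m+1}\|^2>c_0-4\tau\ge2-2\eta-\tfrac32\sigma-4\tau\ge2-\Delta.
\end{equation}
In particular $Z_0>2\theta$.

Choose $p\in\ZZ$ with $4p-3\le k\le4p$. The component of $z_{i+k}$ in the copy of $\RR^d$ containing $g_i$ is a convex combination of $b_{i+4p-2}$, $b_{i+4p}$ and $b_{i+4p+2}$. The first and the last of these have nonpositive inner products with $g_i$. Hence, with $y=q^{4p}$,
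$$Z_k\le yc_{2p},\qquad q^{2k}\ge y^2.$$
If $p=0$, then $k\le-1$, and \eqref{Z0} gives
$$Z_k\le c_0<Z_0+4\tau=Z_0+2\theta(1-q^2)\le Z_0+2\theta(q^{2k}-1),$$
which is \eqref{goal}. If $p\ne0$, then by \eqref{Z0} it is enough to prove
\begin{equation}\label{star}
yc_{2p}+\Delta\le2\delta+2\theta y^2.
\end{equation}
Both $|2p|$ and $|2p-1|$ lie between $|p|$ and $3|p|$. So \eqref{far} shows that
\begin{equation}\label{E}
c_{2p}\le2-2E,\quad E:=\max\{\sigma,\min\{1,50\eta|p|\}\},\qquad\text{whenever }\eta|p|\le T/3.
\end{equation}
We check \eqref{star} in four cases.
\begin{enumerate}
\item Let $p<0$. Then $y\ge1+4\eta|p|$ and $\theta y-\delta\ge\frac34$, so
$$2\delta+2\theta y^2-yc_{2p}=2(y-1)(\theta y-\delta)+y(2-c_{2p})\ge6\eta|p|+(2-c_{2p}).$$
If $\eta|p|\le T/3$, the right side is at least $6\eta+2\sigma\ge\Delta$. Otherwise it exceeds $2T\ge\Delta$.
\item Let $\eta p>T/3$. Then $y\le\delta/2$, so the left side of \eqref{star} is at most $2\delta$.
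\item Let $\frac1{50}\le\eta p\le T/3$. Then $c_{2p}=0$ by \eqref{E}, and $\Delta\le\delta$.
\item Let $0<\eta p<\frac1{50}$. Then $0<1-y\le4\eta p<0.08$, so
$$2\delta+2\theta y^2\ge2y^2\ge2y-8\eta p.$$
Also $2yE\ge1.5E+0.34E\ge\frac32\sigma+17\eta p\ge\Delta+8\eta p$. By \eqref{E}, $yc_{2p}+\Delta\le2y-8\eta p$.
\end{enumerate}
This proves \eqref{exposed}.

\textbf{Step 3: the function.} We smooth a convex hull, as in the interpolation constructions of \cite{THG,D}. Let $K\subset\RR^n\times\RR$ be the convex hull of $(0,0)$ and the points $(z_i,t_i)$, $i\ge0$. These points converge to $(0,0)$, so $K$ is compact. Define
$$f(x)=\min_{(z,t)\in K}\ t+\tfrac12\|x-z\|^2.$$
This is the Moreau envelope of a closed proper convex function. Thus $f$ is convex and satisfies \eqref{Lip} with $L=1$, and $\nabla f(x)=x-z$ for the optimal pair $(z,t)$. By the first-order optimality condition,
\begin{equation}\label{opt}
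(z,t)\in K\text{ is optimal for }x\iff(z,t)\text{ minimizes }(\tilde z,\tilde t)\mapsto\tilde t-\ip{x-z}{\tilde z}\text{ on }K.
\end{equation}
By \eqref{data} and convexity, $t\ge\kappa'\|z\|^2$ on all of $K$. Hence $f\ge0$, and $f$ vanishes only at the origin.

To prove \eqref{RSC}, let $(z,t)$ be optimal for an arbitrary $x$, and let $g=x-z$. Comparing with $(0,0)$ in \eqref{opt} gives $\ip gz\ge t\ge\kappa'\|z\|^2$. So the vector $w=g-\kappa x=(1-\kappa)(g-\kappa'z)$ satisfies $\ip wz\ge0$. Since $(1-\kappa)x=z+w$, we get $\ip wx\ge0$, which is \eqref{RSC}. Therefore $f\in\cR_{\kappa,1}(\RR^n)$.

\textbf{Step 4: the actual run.} Every point of $K$ is a finite convex combination of its generators. By \eqref{exposed}, $(z_i,t_i)$ is therefore the only minimizer of $\tilde t-\ip{g_i}{\tilde z}$ on $K$. It follows from \eqref{opt} that
$$\nabla f(x)=g_i\iff x=x_i,\qquad\text{and}\qquad f(x_i)=t_i+\tfrac12\|g_i\|^2.$$
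By \eqref{data}, $x_{i+1}$ minimizes $f$ on the line $x_i+\RR g_i$. By \eqref{int}, any minimizer on this line has gradient $g_{i+1}$, and so equals $x_{i+1}$. Thus $(x_i)$ is the only run from $x_0$. Finally $\frac12\|g_0\|^2\le2\tau^2\le t_0$, so
$$f(x_i)\ge t_i=q^{2i}t_0\ge\tfrac12q^{2i}f(x_0).$$
Together with \eqref{qr}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimension}]
Let the minimizer be the origin. Since $n\ge1$, we may assume that $\epsilon$ is smaller than a suitable absolute constant. All constants in $O(\cdot)$ below are absolute. Put $\lambda=\log(1/r)$ and $s_i=\log(W_0/W_i)$. Then $2\kappa\le\lambda\le2\kappa/(1-\kappa)$, and $s_{i+1}-s_i\ge\lambda$ by \eqref{identity}. Call $i$ \emph{slow} if $s_{i+1}-s_i\le(1+5\epsilon)\lambda$. Let $H=\frac14\log(1/\epsilon)$.

\textbf{Step 1: slow iterates at different scales point in different directions.} If $i$ is slow, the left side of \eqref{identity} is at most $(1-\kappa)5\epsilon\lambda W_i\le10\epsilon\kappa W_i$. Set
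$$\hat x_i=\sqrt{\kappa/W_i}\;x_i,\qquad w_i=\frac{g_i+g_{i+1}}{2\sqrt{\kappa W_i}}.$$
Then \eqref{identity} gives $S_1=O(\epsilon)\kappa W_i$ and $\|\hat x_i-(1+\kappa)w_i\|=O(\sqrt\epsilon)$. We also have
$$(1+2\kappa)S_1+\tfrac{1+3\kappa}2G_i+\tfrac{1+\kappa}2G_{i+1}=W_i-W_{i+1}=(2+O(\epsilon))\kappa W_i.$$
Since $g_i\perp g_{i+1}$, this gives $\|w_i\|=1+O(\epsilon)$. Consequently $\|\hat x_i-w_i\|=O(\sqrt\epsilon)$ and $\|\hat x_i\|=1+O(\sqrt\epsilon)$.

Let $j>i$ be slow as well, and put $\omega=e^{-(s_j-s_i)/2}\le1$. Averaging the convexity inequalities at $x_i$ and $x_{i+1}$, and using \eqref{orth} and \eqref{Wf}, we obtain
\begin{align*}
\omega^2\ge\frac{f_j}{W_i}&\ge\frac{f_{i+1}+\frac12\ip{g_i+g_{i+1}}{x_j-x_i}}{W_i}\\
&=1+O(\epsilon)+\ip{w_i}{\omega\hat x_j-\hat x_i}=\omega\ip{\hat x_i}{\hat x_j}+O(\sqrt\epsilon).
\end{align*}
If $s_j-s_i\le H$, then $\sqrt\epsilon\le\epsilon^{1/4}\omega^2$. So the unit vectors $v_i=x_i/\|x_i\|$ satisfy
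\begin{equation}\label{angle}
\ip{v_i}{v_j}\le2e^{-|s_j-s_i|/2}\quad\text{for slow $i,j$ with }|s_j-s_i|\le H.
\end{equation}

\textbf{Step 2: many scales contain a slow iterate.} By the hypothesis and \eqref{Wf}, $s_N\le(1+2\epsilon)\lambda N$ for infinitely many $N$. For these $N$, the lengths $\ell_i=s_{i+1}-s_i$ satisfy
$$\sum_{i<N}(\ell_i-\lambda)\le2\epsilon\lambda N\le2\epsilon s_N.$$
Every term is nonnegative, and $\ell_i-\lambda\ge4\epsilon\ell_i$ when $i$ is not slow. Hence the intervals $[s_i,s_{i+1}]$ with $i$ slow cover at least half of $[0,s_N]$. As $s_N\to\infty$, they cover at least a third of some interval $I$ of length $H$.

Choose a maximal set $J$ of slow indices whose values $s_i$ lie in $I$ and are at least $5$ apart. Slow intervals have length at most $1$. So each covered point of $I$ is within $1$ of the left endpoint of $I$, or within $6$ of some $s_i$ with $i\in J$. Thus $H/3\le12|J|+1$.

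\textbf{Step 3: a rank bound.} Let $Q$ be the Gram matrix of $(v_i)_{i\in J}$. By \eqref{angle}, the positive entries in each row sum to at most $1+4\sum_{k\ge1}e^{-5k/2}<\frac32$. The sum of all entries of $Q$ is nonnegative, so their absolute values sum to at most $3|J|$. Each entry lies in $[-1,1]$, and hence $\operatorname{tr}Q^2\le3|J|$. Applying the Cauchy--Schwarz inequality to the at most $n$ nonzero eigenvalues gives
$$|J|^2=(\operatorname{tr}Q)^2\le n\operatorname{tr}Q^2\le3n|J|.$$
Therefore $\frac14\log(1/\epsilon)=H\le3(36n+1)\le111n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
In both cases we use
\begin{equation}\label{dist}
d_{i+1}^2\le\|x_{i+1}-x_i'\|^2=d_i^2-2\gamma_iP_i+\gamma_i^2G_i.
\end{equation}

\textbf{(a)} Here $\gamma=2/(1+2\kappa)\ge1$. Let $R=\|g_{i+1}-g_i\|^2$. By \eqref{coco},
$$G_i-G_{i+1}=2\ip{g_i-g_{i+1}}{g_i}-R\ge(2/\gamma-1)R=2\kappa R.$$
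Combining this with \eqref{int}, we get
$$f_i-f_{i+1}\ge\gamma\ip{g_i}{g_{i+1}}+\frac R2=\gamma G_i-\frac\gamma2(G_i-G_{i+1})-\frac{\gamma-1}2R\ge\gamma G_i-\frac{G_i-G_{i+1}}{4\kappa}.$$
Let $V_i=d_i^2+2\gamma\big(f_i+G_i/(4\kappa)\big)$. The last inequality and \eqref{dist} give $V_i-V_{i+1}\ge2\gamma P_i+\gamma^2G_i$, while \eqref{basic} gives
$$V_i\le\Big(1+\frac1{2\gamma\kappa}\Big)(2\gamma P_i+\gamma^2G_i).$$
Hence $V_{i+1}\le V_i/(1+2\gamma\kappa)=\rho V_i$. By \eqref{basic} again, $f_i\le V_i/(2\gamma)\le(2+1/\kappa)f_i\le(2/\kappa)f_i$, and the claim follows.

\textbf{(b)} If some gradient vanishes, the claim is trivial from that index on. So assume that $g_i$ and $g_{i+1}$ are nonzero, in which case $\gamma_i>0$. Optimality of $\gamma_i$ gives $\ip{g_i}{g_{i+1}}\ge0$, with equality unless $\gamma_i=\Gamma\ge2$. Therefore \eqref{coco} yields
$$\gamma_iG_i\ge G_i+G_{i+1}+(\gamma_i-2)\ip{g_i}{g_{i+1}}\ge G_i+G_{i+1},$$
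and so
\begin{equation}\label{step}
\gamma_i\ge1+\frac{G_{i+1}}{G_i}\ge2+\log\frac{G_{i+1}}{G_i}.
\end{equation}
The step $\gamma=1$ is admissible, so $f_i-f_{i+1}\ge G_i/2$. Put $V_i=d_i^2+2\Gamma^2f_i$ and $\alpha=2\kappa/(1+2\Gamma^2\kappa)$. Then $V_{i+1}\le V_i-2\gamma_iP_i$ by \eqref{dist}, and $\alpha V_i\le2P_i$ by \eqref{basic}. Thus $V_{i+1}\le e^{-\alpha\gamma_i}V_i$, which by \eqref{step} implies
$$V_{i+1}G_{i+1}^\alpha\le e^{-2\alpha}\,V_iG_i^\alpha.$$
By \eqref{basic}, $f_i\le V_i/(2\Gamma^2)\le(2/\kappa)f_i$ and $f_i\le G_i/\kappa\le(2/\kappa)f_i$. We conclude that
$$f_i^{1+\alpha}\le e^{-2\alpha i}\,(2f_0/\kappa)^{1+\alpha}.$$
This is the claim, since $e^{-2\alpha/(1+\alpha)}=\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the Cauchy algorithm, Theorem \ref{upper} and Theorem \ref{lower} with $\epsilon=C\kappa$ give $r^{1+C\kappa}\le\rho_\infty(\kappa)\le r$. Both bounds are $1-2\kappa+O(\kappa^2)$.

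For the other two rules, Theorem \ref{short} gives the upper bound. For the lower bound, take $f(s,t)=\frac12(\kappa s^2+t^2)$ and $x_0=(1/\kappa,1)$. Rule (a) multiplies $s$ by $1/(1+2\kappa)$ in each iteration, so its rate is at least $(1+2\kappa)^{-2}$. Rule (b) always selects $\gamma_i=2/(1+\kappa)<\Gamma$, and its rate is $r^2$. Both numbers are $1-4\kappa+O(\kappa^2)$.
\end{proof}

\end{document}
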